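# THE COST OF VANISHING INTERACTION: A LEARNING-TIME SEPARATION IN DEEP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under CompleteP scaling, the attention output reaches the MLP of its own block with coefficient $1/L$, so their interaction vanishes as the depth $L$ grows. Recent experiments suggest that an order-one coefficient improves learning. We prove that it does, and that the gain can exceed any fixed power of the depth. We study gradient descent on all parameters of a finite-width softmax Transformer from μP initialization. With an order-one coefficient, every binary task that the architecture can represent is learned in a number of steps independent of width and depth. With the standard coefficient, or with parallel blocks, every task whose labels are uncorrelated with each set of fewer than $k$ tokens requires $L^{\Omega(k)}$ steps, for large $k$. This lower bound covers widths from polynomial to stretched-exponential in $L$, and it survives retuning of the stable step size and output multiplier at each depth. For $k$-bit parity we also prove an upper bound, so the tuned learning time of the standard block is $L^{\Theta(k)}$. The proof tracks each order of token interaction throughout training, and controls individual neurons by combining Gaussian concentration with permutation symmetry.

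## 1 INTRODUCTION

Depth parameterizations are meant to let a deep Transformer train like a shallow one. Depth-μP multiplies each residual branch by $L^{-1/2}$ (Yang et al., 2024). CompleteP uses $L^{-1}$, the only exponent in $[1/2,1]$ for which blocks remain nonlinear in their own parameter updates (Dey et al., 2025; Chizat, 2025).

Anonymous (2026) identified a side effect of both rules. Write a block as

$$X_{\ell+1}=X_\ell+a_L\mathcal A_\ell(X_\ell)+b_L\mathcal M_\ell\big(X_\ell+c_L\mathcal A_\ell(X_\ell)\big),\tag{1}$$

with attention map $\mathcal A_\ell$ and MLP $\mathcal M_\ell$. Standard blocks are *tied*, meaning $c_L=a_L$, and parallel blocks have $c_L=0$. That work shows, at initialization and after one update, that tying makes the accumulated attention-to-MLP interaction vanish and that $c_L=\Theta(1)$ is also stable. Its evidence that the interaction helps learning is experimental.

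One might expect the benefit to be small, since attention in one block still reaches the MLPs of all later blocks. This leads to our question:

> *Over a whole training run, how much can it cost to lose the within-block interaction?*

We answer it for CompleteP, where the cost can be an arbitrarily large power of the depth. Our contributions are as follows:

- **Learning with retained interaction.** For $c_L=\Theta(1)$, each representable task is learned with hyperparameters and a step count that do not depend on width or depth (Theorem 1).
- **Necessity of the interaction.** If $c_L\to0$ at any rate, this already fails for XOR (Proposition 1).
- **A separation beyond every fixed power of depth.** Tied and parallel blocks need $L^{\Omega(k)}$ steps on every task of order $k$ (Theorem 2, our main result). For tied blocks on parity, this is tight up to the constant in the exponent (Corollary 1).

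## 2 Related Work

**Width and depth parameterization.** We use the μP width scaling of Yang & Hu (2021). Under $1/L$ scaling, the random contribution of the initialized blocks disappears in the depth limit (Bordelon et al., 2024). Chizat (2025) and Chaintron et al. (2026) prove quantitative limits for residual networks over bounded training horizons. Our lower bound requires horizons that are arbitrarily large powers of $L$.

**Sequential and parallel blocks.** Chizat (2025) notes that sequential and parallel sublayers give the same limiting equation under $1/L$ scaling. The independent coefficient $c_L$ and the model studied here come from Anonymous (2026). We know of no earlier learning-time separation between choices of $c_L$.

**Convergence and plateaus.** Theorem 1 follows the tangent-kernel method (Du et al., 2019; Chizat et al., 2019), with Hermite expansions as in Daniely et al. (2016). Barboni et al. (2026) prove local convergence for infinitely deep attention networks with an injective tangent kernel. Their attention logits can be of order one, whereas μP starts from nearly uniform attention. Our task order is analogous to the information exponent and leap complexity (Ben Arous et al., 2021; Abbe et al., 2023). Those plateaus grow with the input dimension. Ours occurs on a fixed finite task and grows with depth.

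**Entrywise control of training.** Coordinate bounds along gradient descent are commonly proved by leave-one-out arguments (Ma et al., 2020; Han, 2025). We use a Gaussian concentration inequality (Maurey, 1991) and the exchangeability of hidden units.

## 3 Setup and Learning Time

**Theoretical setup.** We take the unmasked single-head model of Anonymous (2026), without normalization, with $a_L=b_L=1/L$ and $c=c_L\in[-1,1]$. For $x,x'\in\mathbb R^n$, write $\langle x,x'\rangle=x^\top x'/n$ and $|x|=\langle x,x\rangle^{1/2}$.

An input $z\in\mathcal V^T$ has fixed length $T\ge2$ over a finite vocabulary, and is embedded as $x_{0,i}=e(z_i)$. Suppressing the index $\ell$ inside a block, block $\ell=0,\dots,L-1$ computes

$$\begin{aligned}
s_{ij}&=\langle W_Qx_i,W_Kx_j\rangle, & P_{ij}&=e^{s_{ij}}\big/\textstyle\sum_m e^{s_{im}}, & o_i&=\textstyle\sum_jP_{ij}x_j,\\
h_i&=x_i+cW_Vo_i, & u_i&=W_1h_i, & x_{\ell+1,i}&=x_i+\tfrac1L\big(W_Vo_i+W_2\phi(u_i)\big).
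\end{aligned}\tag{2}$$

The output is $f(\theta;z)=\langle w,x_{L,T}\rangle$. All entries are initialized independently, as $\mathcal N(0,1/n)$ in the hidden $n\times n$ matrices and as $\mathcal N(0,1)$ in $e(v)$ and $w$. The activation $\phi$ is smooth and not affine, and each derivative of positive order is bounded. Examples are GELU, SiLU and tanh.

**Tasks.** The *type* of $z$ consists of its last token and its vector $\operatorname{hist}(z)$ of token frequencies. By permutation equivariance, $f$ depends only on the type. Positions can be made visible by tagging the tokens.

A *task* is a distribution $\pi$ on $\mathcal V^T$ with labels $y(z)\in\{\pm1\}$ that depend only on the type. Let $N$ be the number of types in the support of $\pi$. The task has *order $k$* if $\mathbb E_\pi[yF]=0$ for every function $F$ of fewer than $k$ positions. Necessarily $k\le T$. Uniform parity on $T=k$ bits has order $k$ and $N=2k$.

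**Losses.** With output multiplier $\gamma$, the loss is $\mathcal L(\theta)=\mathbb E_\pi\,\psi(\gamma yf)$. We assume that $\psi$ is convex, $\inf\psi=0$, $\psi'$ is Lipschitz and $\psi'(0)<0$. The lower bound distinguishes two cases:

- **(A)** $\psi$ is affine near $0$, as for a smoothed hinge loss or a Huber loss with threshold below one.
- **(B)** $\psi$ is $C^2$ near $0$ with $\psi''(0)>0$, as for squared loss and cross-entropy.

**Training.** All parameters are trained. Gradients are taken with respect to the norm

$$\|\theta\|^2=\sum_v|e(v)|^2+|w|^2+\frac1L\sum_{\text{hidden }W}\|W\|_F^2,$$

and the update is

$$\theta^{t+1}=\theta^t-\eta\gamma^{-2}\nabla\mathcal L(\theta^t).\tag{3}$$

For $\gamma=1$ these are the CompleteP gradient-descent rates of Anonymous (2026). We call $(\gamma,\eta)$ *admissible* if $1\le\gamma\le n^{1/4}$ and $0<\eta\le\eta_*$. The first condition keeps the initial predictions bounded. The small constant $\eta_*$ is a stability threshold fixed in the proofs. Both $\gamma$ and $\eta$ may depend on $n$ and $L$.

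For fixed $\varepsilon\in(0,\psi(0))$, the *learning time* is

$$t_\varepsilon=\min\{t:\mathcal L(\theta^t)\le\varepsilon\}.$$

Constants $C$ and those in $\lesssim$ may depend on $T,\mathcal V,\phi,\psi,\varepsilon$ and the task. They never depend on $n,L,c,\gamma$ or $\eta$.

## 4 Learning with Retained Interaction

At initialization, the MLP at the last position receives its own token together with $c$ times a random projection of the context average. Different types therefore give non-proportional MLP inputs in every block, and this is enough for learning.

**Theorem 1 (Upper bound on the learning time).** *For every task there is a constant $C$ with the following property. Let $L\ge1$ and $0<|c|\le1$. Take $\gamma=C|c|^{-6N}$, $\eta=\eta_*$ and $n\ge\max\{L,\gamma^4\}$. Then, with probability at least $1-Cne^{-\sqrt n/C}$,*

$$t_\varepsilon\lesssim|c|^{-3N}.$$

**Remark 1.** For fixed $c\ne0$, the same hyperparameters and step count work at every depth. The multiplier is needed only to reach an arbitrarily small loss. With $\gamma=1$ and a small fixed $\eta$, the first step already lowers the loss below $\psi(0)$ by a constant independent of $n$ and $L$, with probability tending to one as $n\to\infty$ with $n\ge L$.

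The proofs are in Appendix B.

## 5 Learning with Vanishing Interaction

**Necessity of an order-one coefficient.** Depth-independent learning fails whenever the coefficient tends to zero.

**Proposition 1 (Failure under any decay).** *Consider a task of order $2$. Let $L\to\infty$ with $n\ge L$ and $c_L\to0$. For all fixed $\gamma,\eta$ and $t$, we have $\mathcal L(\theta^t)\to\psi(0)$ in probability.*

**Length of the plateau.** Context can reach a token's MLP in two ways. The direct path has size $|c|$. The path through the residual stream is a sum of $L$ centered terms of size $1/L$. The total mixing scale is thus

$$\mu=|c|+L^{-1/2}.$$

An interaction among many tokens must use these paths many times, so its gradient signal is a high power of $\mu$. The next theorem shows that training takes correspondingly long to change this. Define

$$\omega=\begin{cases}\mu^{k/2}&\text{in case (A)},\\ \mu^{k/4}+n^{-1/2}&\text{in case (B)},\end{cases}\qquad \tau=\frac1{L^3\omega},\qquad \Lambda=L^{1/(8T)}.\tag{4}$$

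**Theorem 2 (Lower bound on the learning time).** *For every task of order $k$ there is an $L_0$ with the following property. Let $L\ge L_0$ and $L\le n\le e^{\Lambda}$, let $(\gamma,\eta)$ be admissible, and suppose $\tau\ge1$. Then, with probability at least $1-e^{-\Lambda}$,*

$$\max_{t\le\tau}\ \max_{z\in\operatorname{supp}\pi}|\gamma f(\theta^t;z)|\le L^{-1/8},\qquad\text{and hence}\qquad t_\varepsilon>\tau .$$

*Proof sketch.* We split every forward and backward field into components indexed by sets of positions, and use a norm that charges a large factor for each additional position. While these norms stay bounded, the label is almost orthogonal to the first two parameter derivatives of $f$. Training is then slow, and it is insensitive to perturbations of the initialization.

Passing the norms through $\phi$ requires bounds on individual neurons. Deducing those from the parameter displacement would lose a factor $\sqrt n$. Instead, insensitivity shows that initializations giving a typical value of a neuron are far from those giving a large value. Symmetry shows that the first set is at least as likely as the second. Gaussian concentration then makes the second set very unlikely. Appendix C gives the full proof. □

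**Corollary 1 (Separation on parity).** *Fix $k>24$, consider $k$-bit parity, and let $L\to\infty$ with $L^{49k}\le n\le e^\Lambda$. Each of the following holds with probability tending to one.*

1. *For $c=1$, a fixed admissible pair $(\gamma,\eta)$ gives $t_\varepsilon\lesssim1$.*
2. *For $c=1/L$ or $c=0$, any choice of admissible pairs gives $t_\varepsilon\gtrsim L^{k/8-3}$.*
3. *For $c=1/L$, some choice of admissible pairs gives $t_\varepsilon\lesssim L^{6k}$.*

*Proof.* Parts 1 and 3 are Theorem 1 with $N=2k$. In part 2 we have $\mu\le2L^{-1/2}$, so $\omega\lesssim L^{-k/8}$ and Theorem 2 applies. □

Table 1: Tuned learning time for $k$-bit parity in the regime of Corollary 1, up to constants.

| Block | $c_L$ | Lower bound (A) | Lower bound (B) | Upper bound |
|---|---|---|---|---|
| Independent | $1$ | – | – | $1$ |
| Tied | $1/L$ | $L^{k/4-3}$ | $L^{k/8-3}$ | $L^{6k}$ |
| Parallel | $0$ | $L^{k/4-3}$ | $L^{k/8-3}$ | – |

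**Remark 2.** The large width in Corollary 1 is needed only for part 3. The lower bounds in Table 1 hold for $n\ge L$ in case (A) and for $n\ge L^{k/4}$ in case (B). In case (A) they also hold for momentum and Adam (Appendix D).

**Remark 3.** At $L=1$ the tied block has $c=1$ and learns parity in $O(1)$ steps. The slowdown is therefore caused by adding depth under the standard rule.

## 6 Conclusion

Under CompleteP, an order-one interaction coefficient gives depth-independent learning times on all representable tasks, and a vanishing coefficient does not. The difference can be any power of the depth, even though later MLPs can read the attention output through the residual stream. The criterion of Dey et al. (2025) selects $a_L=b_L=1/L$. Requiring depth-independent learning times then selects $c_L=\Theta(1)$.

**Limitations.** The results are asymptotic in $L$ and do not predict the size of the gain on natural language. The constants in our upper and lower exponents are far apart. Theorem 2 assumes full-batch gradients and stable steps, and minibatch noise or unstable steps could shorten the plateau. We do not treat normalization layers or Depth-μP, whose initialized residual stream already mixes tokens at order one.

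**Future directions.** Natural next questions are the exact exponent for tied blocks, its dependence on batch size, and whether learned gates give a further separation from fixed coefficients.

## REFERENCES

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

Anonymous. Beyond stability: Attention-to-MLP interaction in infinite-depth Transformers. arXiv:2612.26055, 2026.

R. Barboni, M. V. de Hoop, T. Furuya, and G. Peyré. Training infinitely deep and wide Transformers. arXiv:2605.17660, 2026.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

B. Bordelon, H. Chaudhry, and C. Pehlevan. Infinite limits of multi-head Transformer dynamics. *NeurIPS*, 2024.

L.-P. Chaintron, L. Chizat, and J. Maass. ResNets of all shapes and sizes: Convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.

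L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep Transformers. arXiv:2505.01618, 2025.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

Q. Han. Long-time dynamics and universality of nonconvex gradient descent. arXiv:2509.11426, 2025.

F. Kuo, I. Sloan, G. Wasilkowski, and H. Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation*, 2010.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.

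B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1991.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

G. Yang, D. Yu, C. Zhu, and S. Hayou. Tensor Programs VI: Feature learning in infinite depth neural networks. *ICLR*, 2024.

## A Preliminaries

### A.1 Backward pass

Write $x_\ell=(x_{\ell,i})_{i\le T}$, and let weight matrices act on such tuples tokenwise. Put $P_{ij,m}=\partial P_{ij}/\partial s_{im}$. The Jacobian of $o$ with respect to $x$ is the $T\times T$ block matrix $B$ given by

$$(B\xi)_i=\sum_jP_{ij}\xi_j+\sum_{j,m}P_{ij,m}\big(\langle W_Q\xi_i,W_Kx_m\rangle+\langle W_Qx_i,W_K\xi_m\rangle\big)x_j.\tag{5}$$

The Jacobian of a block is

$$I+\tfrac1L(W_VB+W_2M),\qquad M=\operatorname{diag}(\phi'(u))\,W_1(I+cW_VB).\tag{6}$$

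Let $\Pi_{\ell,r}$ be the Jacobian of $x_\ell$ with respect to $x_r$. The adjoints are $p_\ell=\Pi_{L,\ell}^\top p_L$, where $p_L=(0,\dots,0,w)$. Within block $\ell$, set

$$\zeta_i=W_2^\top p_{\ell+1,i},\quad g_i=\phi'(u_i)\odot\zeta_i,\quad d_i=p_{\ell+1,i}+cW_1^\top g_i,\quad \beta_{im}=\sum_jP_{ij,m}\langle d_i,W_Vx_j\rangle .$$

Then

$$p_\ell=p_{\ell+1}+\tfrac1L\big(W_1^\top g+B^\top W_V^\top d\big).\tag{7}$$

Write $x\otimes x'=xx'^\top/n$, so that $\|x\otimes x'\|_F=|x||x'|$. In the training norm, the components of $\nabla f$ are

$$\begin{gathered}
\nabla_{W_2}f=\sum_ip_{\ell+1,i}\otimes\phi(u_i),\qquad \nabla_{W_1}f=\sum_ig_i\otimes h_i,\qquad \nabla_{W_V}f=\sum_{i,j}P_{ij}\,d_i\otimes x_j,\\
\nabla_{W_Q}f=\sum_{i,m}\beta_{im}(W_Kx_m)\otimes x_i,\qquad \nabla_{W_K}f=\sum_{i,m}\beta_{im}(W_Qx_i)\otimes x_m,\\
\nabla_wf=x_{L,T},\qquad \nabla_{e(v)}f=\sum_i\mathbf 1[z_i=v]\,p_{0,i}.
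\end{gathered}\tag{8}$$

### A.2 Gaussian estimates

We reveal the embeddings first, then the blocks in increasing order, and $w$ last. Within a block the order is $W_Q,W_K,W_V,W_1,W_2$. We use Bernstein's inequality, Gaussian concentration for Lipschitz functions (Vershynin, 2018), and the following facts.

**(G1)** With probability at least $1-CLe^{-n/C}$, every hidden matrix has operator norm at most $3$, and $|e(v)|,|w|\in[1/2,2]$.

**(G2)** Suppose $x,x'$ are determined before $W$ is revealed. Conditionally on the past, the coordinates of $Wx$ are independent $\mathcal N(0,|x|^2)$, and $\langle x',Wx\rangle\sim\mathcal N(0,|x|^2|x'|^2/n)$.

**(G3)** Take at most $L$ distinct hidden matrices $W^{(q)}$. Let $K^{(q)}$ be matrices of operator norm at most one, each determined before $W^{(q)}$ is revealed. Then $\|\sum_qW^{(q)}K^{(q)}\|_{\rm op}\lesssim\sqrt L$ with probability at least $1-e^{-n}$. The same holds for vectors $K^{(q)}$ with the norm $|\cdot|$.

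To prove (G3), pair the sum with two fixed Euclidean unit vectors. The increments are conditionally centered Gaussians of variance at most $1/n$, so the result exceeds $t\sqrt L$ with probability at most $e^{-nt^2/2}$. A union bound over two $1/4$-nets of size $9^n$ completes the proof.

**(G4)** If two sets in a standard Gaussian space are at Euclidean distance at least $r$, the product of their probabilities is at most $e^{-r^2/4}$. This follows from $\mathbb E\,e^{\operatorname{dist}(G,A)^2/4}\le1/\mathbb P(A)$ (Maurey, 1991).

## B Analysis near Initialization

In this appendix $n\ge L$, and "with high probability" means with probability at least $1-Cne^{-\sqrt n/C}$. Let $\|\theta\|_{\max}$ be the largest of the norms $\|W\|_F,|e(v)|,|w|$, so that $\|\theta\|\lesssim\|\theta\|_{\max}$. Put $\rho=\|\theta-\theta^0\|_{\max}$.

### B.1 Continuity and nondegeneracy of the gradient

**Lemma 1 (Gradient continuity).** *With high probability, for all $z$ and all $\theta$ with $\rho\le1$,*

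$$\|\nabla f(\theta)\|_{\max}\lesssim1,\qquad\|\nabla f(\theta)-\nabla f(\theta^0)\|_{\max}\lesssim\rho^{1/2}.$$

*Proof.* On (G1), all weights of $\theta$ have bounded operator norm. Each $o_i$ is a convex combination of the $x_j$, and $\phi$ has linear growth. Grönwall's inequality therefore bounds all forward fields. By (5) and (6), it also bounds $\Pi_{\ell,r}$ and the adjoints. This proves the first claim. The block maps are Lipschitz on bounded sets, so the forward fields and the matrices $B$ differ from their initial values by $O(\rho)$.

Let $|\cdot|_4$ be the normalized $\ell^4$ norm. Each initial $\zeta_i^0$ has the form $Kw$, with $K$ bounded and independent of $w$. The function $w\mapsto|Kw|_4$ has bounded mean and Euclidean Lipschitz constant $O(n^{-1/4})$. Hence $|\zeta_i^0|_4\lesssim1$ in all blocks with high probability. Since $\phi'$ is bounded and Lipschitz, any two vectors $u,u'$ satisfy

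$$|(\phi'(u)-\phi'(u'))\odot\zeta_i^0|\le|\phi'(u)-\phi'(u')|_4\,|\zeta_i^0|_4\lesssim|u-u'|^{1/2}.\tag{9}$$

Thus $|g_i-g_i^0|\lesssim\rho^{1/2}+|p_{\ell+1,i}-p^0_{\ell+1,i}|$. Grönwall's inequality in (7) bounds the adjoint differences by $O(\rho^{1/2})$, and (8) gives the second claim. □

**Lemma 2 (Tangent-kernel lower bound).** *Let $z^1,\dots,z^N$ represent the types in the support of $\pi$, and let $n\ge C|c|^{-8N}$. With high probability, for all $r\in\mathbb R^N$,*

$$\Big\|\sum_ar_a\nabla f(\theta^0;z^a)\Big\|^2\gtrsim|c|^{3N}\|r\|_2^2 .$$

*Proof.* **Separation of the MLP inputs.** By (G2) and Bernstein's inequality, with high probability the following quantities are $O(n^{-1/4})$ in every block and for every input:

$$\begin{gathered}
s_{ij},\qquad \langle e(v),W_Vo_i\rangle,\qquad\langle e(v),W_2\phi(u_i)\rangle,\qquad\langle W_Ve(v),x_i\rangle,\\
\langle W_Ve(v),W_Vo_i\rangle-\langle e(v),o_i\rangle,\qquad \langle e(v),e(v')\rangle-\mathbf 1[v=v'] .
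\end{gathered}$$

Summing the residual updates gives $\langle e(v),x_{\ell,i}\rangle=\mathbf 1[z_i=v]+O(n^{-1/4})$. Fix a block and write $h^a=h_T(z^a)$. The bounded linear map

$$h\mapsto\big(\langle e(v),h\rangle,\langle W_Ve(v),h\rangle\big)_{v\in\mathcal V}$$

sends $h^a$ to $(\mathbf 1_{z^a_T},c\operatorname{hist}(z^a))+O(n^{-1/4})$. The fixed vectors $(\mathbf 1_{z_T^a},\operatorname{hist}(z^a))$ are pairwise non-proportional. Therefore $|h^a|\asymp1$ and $\operatorname{dist}(h^a,\mathbb Rh^b)\gtrsim|c|$ for $a\ne b$.

**Independence of the features.** Let $\hat h^a=h^a/|h^a|$, and let $\phi_{a,m}$ be the normalized Hermite coefficients of $t\mapsto\phi(|h^a|t)$. Using Hilbert-space tensor powers,

$$\mathbb E_{W_1}\Big|\sum_ar_a\phi(W_1h^a)\Big|^2=\sum_{m\ge0}\Big\|\sum_ar_a\phi_{a,m}(\hat h^a)^{\otimes m}\Big\|^2 .$$

Choose $a$ with $|r_a|$ maximal. For each $b\ne a$, take a unit vector $\xi_b\perp h^b$ with $\langle\xi_b,\hat h^a\rangle\gtrsim|c|$. For $m\ge N-1$, test the $m$th tensor against the product of all the $\xi_b$ and $m-N+1$ copies of $\hat h^a$. Only its $a$th term survives. The sum is therefore at least a constant times

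$$r_a^2|c|^{2(N-1)}\sum_{m\ge N-1}\phi_{a,m}^2 .$$

The last sum is positive because $\phi$ is not a polynomial. It is continuous in $|h^a|\asymp1$, and so is bounded below. By Bernstein's inequality, the empirical Gram matrix of the features is within $O(n^{-1/4})$ of its expectation with high probability. Hence, in every block,

$$\Big|\sum_ar_a\phi(u_T(z^a))\Big|\gtrsim|c|^N\|r\|_2 .$$

**Summation over blocks.** By (7), $|p_{\ell+1,i}-p_{L,i}|\lesssim(L-1-\ell)/L$. Let $\kappa$ be a small constant. At least $\kappa|c|^NL$ blocks satisfy $L-1-\ell\le\kappa|c|^NL$. In each of them,

$$\sum_ar_a\nabla_{W_2}f(z^a)=w\otimes\sum_ar_a\phi(u_T(z^a))+O(\kappa|c|^N\|r\|_2),$$

which has Frobenius norm $\gtrsim|c|^N\|r\|_2$. Summing the squares with weight $1/L$ proves the lemma. □

### B.2 Proof of Theorem 1 and Remark 1

Let $J(\theta)$ be the Jacobian of $(f(\theta;z^a))_{a\le N}$. View $\mathcal L$ as a function of the predictions $\gamma f(z^a)$, and let $r_t\in\mathbb R^N$ be its gradient at step $t$. This gradient is Lipschitz in the predictions. Update (3) reads $\theta^{t+1}=\theta^t-(\eta/\gamma)J_t^*r_t$. It changes the predictions by $-\eta\bar J_tJ_t^*r_t$, where $\bar J_t$ is the average of $J$ over the step.

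Lemma 2 gives $\|J_0^*r\|^2\ge\lambda\|r\|_2^2$ with $\lambda\asymp|c|^{3N}$. By Lemma 1, there is a constant $\kappa>0$ such that $\|J-J_0\|\le\sqrt\lambda/8$ on the ball $\rho\le\kappa\lambda$. For a step inside this ball,

$$\|J_t^*r_t\|\ge\tfrac78\sqrt\lambda\,\|r_t\|_2,\qquad r_t^\top\bar J_tJ_t^*r_t\ge\tfrac12\|J_t^*r_t\|^2 .$$

If $\eta_*$ is a sufficiently small constant, it follows that

$$\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\big(\tfrac\eta2-C\eta^2\big)\|J_t^*r_t\|^2\le\mathcal L(\theta^t)-\tfrac16\eta\lambda\|r_t\|_2^2.\tag{10}$$

Conditionally on the other parameters, $f(\theta^0;z)$ is Gaussian with variance $O(1/n)$. Since $\gamma\le n^{1/4}$, we have $\mathcal L(\theta^0)\lesssim1$ with high probability. Moreover $\psi'^2\lesssim\psi$, so $\|r_t\|_2\lesssim1$ as long as (10) has held.

By convexity and $\inf\psi=0$, the derivative $\psi'$ is bounded away from zero on $\{\psi\ge\varepsilon\}$. Thus $\|r_t\|_2\gtrsim1$ whenever $\mathcal L(\theta^t)>\varepsilon$. At most $O(1/(\eta\lambda))$ steps can therefore be taken inside the ball before the loss reaches $\varepsilon$. These steps, and one more, move the parameters by $O(1/(\gamma\lambda))$ in $\|\cdot\|_{\max}$. For $\gamma\ge C\lambda^{-2}$ this is less than $\kappa\lambda$, so the ball is not left first. This proves Theorem 1.

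For Remark 1, take $\gamma=1$ and $\eta$ so small that the first step stays in the ball. As $n\to\infty$ the initial predictions tend to zero. Hence $\mathcal L(\theta^0)\to\psi(0)$ and $\|r_0\|_2\gtrsim1$, and (10) applies. □

### B.3 Proof of Proposition 1

Here $o(1)$ means convergence to zero in probability, uniformly over blocks. Applying (G3) to the increments in (2) and (6), we get at initialization

$$x_\ell=x_0+O(L^{-1/2}),\qquad \Pi_{L,\ell}=I+O(L^{-1/2}).$$

Thus $p_\ell=p_L+o(1)$. Since $c\to0$, also $h=x_0+o(1)$ and $d=p_L+o(1)$. By (9),

$$g_i=\phi'(W_1e(z_i))\odot W_2^\top p_{L,i}+o(1).$$

By (G2) and the independence of $w$, both $s_{ij}$ and $\langle w,W_Ve(v)\rangle$ are $o(1)$. Hence $P_{ij}=1/T+o(1)$ and $\beta_{im}=o(1)$.

Every component in (8) is therefore within $o(1)$ of a sum of functions of one position. The task has order $2$, so $\|\mathbb E_\pi[y\nabla f(\theta^0)]\|_{\max}=o(1)$. Together with $f(\theta^0)=o(1)$ and Lemma 1, this gives

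$$\|\nabla\mathcal L(\theta)\|_{\max}\le C_\gamma\rho^{1/2}+o(1)\qquad(\rho\le1).$$

Induction on $t$ yields $\|\theta^t-\theta^0\|_{\max}=o(1)$, and hence $\mathcal L(\theta^t)\to\psi(0)$. □

## C Long-Time Analysis

We assume the hypotheses of Theorem 2, with $L$ large. Here $o(1)$ refers to $L\to\infty$, uniformly in $n,c,\gamma,\eta$. Set $\delta=\Lambda^2\sqrt\mu$. From $k\le T$, $T\ge2$ and $\tau\ge1$ we obtain $\mu^{k/2}\le\omega\le L^{-3}$, $\Lambda\le L^{1/16}$, and

$$|c|\delta^{-2}\le\Lambda^{-4},\qquad \delta^{-2}\le\Lambda^{-4}\sqrt L,\qquad \delta^k\le L^{1/4}\mu^{k/2}<1.\tag{11}$$

### C.1 Norms graded by interaction order

We use the anchored decomposition of a multivariate function (Kuo et al., 2010). Fix an anchor token. For $U\subseteq[T]$, let $z^U$ be $z$ with every position outside $U$ replaced by the anchor. For a function $F$ from $\mathcal V^T$ to a normed space, set

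$$F_S(z)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(z^U),\qquad\text{so that}\qquad F=\sum_{S\subseteq[T]}F_S .$$

The component $F_S$ depends only on positions in $S$, and it vanishes if any of them holds the anchor. These two properties determine the decomposition. For $I\subseteq[T]$, define

$$\|F\|_I=\sum_S\delta^{-|S\setminus I|}\max_z\|F_S(z)\| .$$

We abbreviate $\|F\|_{\{i\}}$ to $\|F\|_i$. Vectors are measured by $|\cdot|$, linear maps by the operator norm, and parameter gradients by the training norm. We write $\|F\|_{i,\infty}$ when vectors are measured by their largest coordinate $|\cdot|_\infty$. For tuples and block matrices, put

$$\|\xi\|_*=\sum_i\|\xi_i\|_i,\qquad\|K\|_*=\sum_{i,j}\delta^{-\mathbf 1[i\ne j]}\|K_{ij}\|_{\{i,j\}} .$$

**Lemma 3 (Calculus of graded norms).**

1. *We have $\max_z\|F(z)\|\le\|F\|_I$ and $\|F\|_J\le\delta^{-|I\setminus J|}\|F\|_I$. A function of $z_i$ alone satisfies $\|F\|_i\le3\max_z\|F(z)\|$.*
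2. *A bilinear product of norm at most one satisfies $\|FG\|_I\le\|F\|_I\|G\|_I$.*
3. *We have $\|KK'\|_*\le\|K\|_*\|K'\|_*$, $\|K\xi\|_*\le\|K\|_*\|\xi\|_*$ and $\|K^\top\|_*=\|K\|_*$.*
4. *Let $G$ be a fixed smooth function on a space of fixed dimension, with bounded derivatives of orders $1,\dots,T$. If $\|F-F_\emptyset\|_I\lesssim1$, then $|(G\circ F)_S|\lesssim\delta^{|S\setminus I|}$ for $S\ne\emptyset$.*
5. *For a task of order $k$, $\|\mathbb E_\pi[yF]\|\le\delta^k\|F\|_\emptyset$.*

*Proof.* Part 1 follows from the definition. Part 2 follows from $(FG)_S=\sum_{S_1\cup S_2=S}F_{S_1}G_{S_2}$ and $\delta\le1$.

For part 3, bound $K_{ij}K'_{jm}$ in $\|\cdot\|_{\{i,j,m\}}$ by part 2. Then apply part 1 together with

$$\mathbf 1[i\ne m]+\mathbf 1[j\notin\{i,m\}]\le\mathbf 1[i\ne j]+\mathbf 1[j\ne m].$$

Similarly, $\|K_{ij}\xi_j\|_i\le\delta^{-\mathbf 1[i\ne j]}\|K_{ij}\|_{\{i,j\}}\|\xi_j\|_j$. Invariance under transposition is immediate.

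For part 4, fix $z$ and set $\tilde F(t)=\sum_UF_U(z)\prod_{j\in U}t_j$, so that $\tilde F(\mathbf 1_U)=F(z^U)$. Then $(G\circ F)_S(z)$ is the integral of $(\prod_{j\in S}\partial_j)(G\circ\tilde F)$ over $[0,1]^S$, with the other $t_j$ set to zero. The chain rule expands this derivative over partitions of $S$. A part $U$ contributes the factor $(\prod_{j\in U}\partial_j)\tilde F$, whose norm is at most $\delta^{|U\setminus I|}\|F-F_\emptyset\|_I$. The exponents add up to $|S\setminus I|$.

For part 5, only components with $|S|\ge k$ contribute to the expectation. □

### C.2 Regular parameters

In each block, let $\tilde u_i=W_1(h_i-x_{0,i})$, so that $u_i=W_1e(z_i)+\tilde u_i$.

**Lemma 4 (One block).** *Suppose the embeddings and the operator norms of the weights of block $\ell$ are $O(1)$. Suppose also that $\|x_\ell-x_0\|_*\lesssim\Lambda^{-3}$ and $\|s_{ij}\|_i\lesssim1$. Then $P_{ij}$ and its derivatives of each fixed order in the logits are $O(1)$ in $\|\cdot\|_i$, and*

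$$\|o\|_*\lesssim\delta^{-1},\qquad\|B\|_*\lesssim\delta^{-2},\qquad\|h-x_0\|_*\lesssim\Lambda^{-3}.$$

*If in addition $\|\tilde u_i\|_{i,\infty}\lesssim1$ for all $i$, then*

$$\|\phi(u)\|_*+\|\phi'(u_i)\|_{i,\infty}+\|\phi''(u_i)\|_{i,\infty}+\|M\|_*\lesssim1 .$$

*Proof.* The softmax bounds are Lemma 3(4). Since $\|x_j\|_j\lesssim1$, we have $\|x_j\|_i\lesssim\delta^{-1}$, which bounds $o$. Each term of (5) is a product of factors attached to at most three positions. These include the row and column of its matrix block, so the term contributes $O(\delta^{-2})$ to $\|B\|_*$. The bound on $h$ follows from (11).

For $m=0,1,2$, write

$$\phi^{(m)}(u_i)=\sum_v\mathbf 1[z_i=v]\,\phi^{(m)}(W_1e(v)+\tilde u_i).$$

The vector $W_1e(v)$ does not depend on $z$, so Lemma 3(4) applies uniformly to each coordinate. The constant component of $\phi^{(m)}(W_1e(v)+\tilde u_i)$ is bounded in $|\cdot|$ for $m=0$ and in $|\cdot|_\infty$ for $m=1,2$. Finally, (6) and $|c|\delta^{-2}\le1$ bound $M$. □

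Define the attention-only propagators by $\Gamma_{r,r}=I$ and $\Gamma_{\ell+1,r}=(I+W_{V,\ell}B_\ell/L)\Gamma_{\ell,r}$. Let $R(\theta)$ be the maximum, over all indices, of

$$\tfrac13\|W\|_{\rm op},\quad\tfrac13|e(v)|,\quad\tfrac13|w|,\quad\Lambda^3\|x_\ell-x_0\|_*,\quad\|s_{\ell,ij}\|_i,\quad\tfrac1{2T}\|\Gamma_{\ell,r}\|_* .$$

Let $\mathcal Z$ be the following family of $O(L)$ functions of $\theta$ with values in $\mathbb R^n$, indexed by $\ell,i,S,z$:

$$\delta^{-|S\setminus\{i\}|}(\tilde u_{\ell,i})_S(z),\qquad L^{-1}\delta^{-|S\setminus\{i\}|}(\zeta_{\ell,i})_S(z).$$

Put $D(\theta)=\max_{Z\in\mathcal Z}|Z(\theta)|_\infty$. We call $\theta$ *regular* if $R(\theta)\le3$ and $D(\theta)\le3$.

**Proposition 2 (Derivatives at regular parameters).** *Let $\theta$ be regular, and let a dot denote differentiation in a direction with $\|\dot\theta\|\le1$.*

1. *We have $\max_z\|\nabla f\|\lesssim1$, $\|\nabla f\|_\emptyset\lesssim L^{3/4}$ and $\|\nabla^2f\|_\emptyset\lesssim L^{9/4}$.*
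2. *Along a path of regular parameters, $R$ changes by at most $O(L^{5/4})$ times the length.*
3. *Every $Z\in\mathcal Z$ satisfies $|Z|\lesssim\Lambda^{-3}$ and $|\dot Z|\lesssim\Lambda^{-3}\sqrt L$.*

*Proof.* **Propagators.** Lemma 4 applies to every block. Variation of constants gives

$$\Pi_{\ell,r}=\Gamma_{\ell,r}+\frac1L\sum_{q=r}^{\ell-1}\Gamma_{\ell,q+1}W_{2,q}M_q\Pi_{q,r}.\tag{12}$$

Grönwall's inequality yields $\|\Pi_{\ell,r}\|_*\lesssim1$. Hence $p,\zeta,g,d$ are $O(1)$ in $\|\cdot\|_*$. Since also $\|\tilde u\|_*\lesssim\Lambda^{-3}$, this proves the bound on $|Z|$.

**Forward derivatives.** Let $\sigma_\ell$ be the sum of the norms $\|\dot W\|_F$ in block $\ell$, and put $\nu_\ell=\delta^{-2}+\sigma_\ell$. The definition of the training norm and (11) give

$$\frac1L\sum_\ell\sigma_\ell\lesssim1,\qquad\frac1L\sum_\ell\nu_\ell\lesssim\delta^{-2},\qquad\nu_\ell\lesssim\sqrt L .$$

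First hold the input of block $\ell$ fixed and vary only its weights. The derivative of $s_{ij}$ is then $O(\sigma_\ell\delta^{-1})$ in $\|\cdot\|_i$, so that of $W_Vo$ is $O(\sigma_\ell\delta^{-2})$ in $\|\cdot\|_*$. Since $|c|\delta^{-2}\le1$, the derivative of $W_2\phi(u)$ is $O(\sigma_\ell)$. Propagating these terms and $\dot x_0$ by $\Pi$ gives $\|\dot x_\ell\|_*\lesssim\delta^{-2}$.

The total derivatives in block $\ell$ therefore satisfy

$$\|\dot s_{ij}\|_i\lesssim\nu_\ell\delta^{-1},\qquad\|\dot o\|_*\lesssim\nu_\ell\delta^{-2},\qquad\|\dot B\|_*\lesssim\nu_\ell\delta^{-3},$$

$$\|\dot h\|_*\lesssim\delta^{-2}+\Lambda^{-4}\nu_\ell\lesssim\Lambda^{-4}\sqrt L,\qquad\|\dot u\|_*\lesssim\nu_\ell .$$

The derivative of $\tilde u$ is $\dot W_1(h-x_0)+W_1(\dot h-\dot x_0)$, which is $O(\Lambda^{-3}\sqrt L)$ in $\|\cdot\|_*$.

Differentiating the product that defines $\Gamma$ gives

$$\|\dot\Gamma_{\ell,r}\|_*\lesssim\frac1L\sum_q\nu_q\delta^{-3}\lesssim\delta^{-5}\le L^{5/4}.$$

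The other quantities in $R$ change at rate $O(L^{3/4})$. This proves part 2.

**Backward derivatives.** Differentiate (7). The terms containing $\dot p_{\ell+1}$ reproduce the transposed block Jacobian. The remaining terms carry the factor $1/L$ and are of two kinds. If the derivative falls on $B$ or on a weight, the term is $O(\nu_\ell\delta^{-3})$. The only other term is

$$(I+cW_VB)^\top W_1^\top\big(\phi''(u)\odot\dot u\odot\zeta\big).$$

It is $O(L\nu_\ell)$, because $D\le3$ implies $\|\zeta_i\|_{i,\infty}\lesssim L$. Propagating by $\Pi^\top$ and using $\delta^{-3}\le L$, we obtain

$$\|\dot p_\ell\|_*\lesssim L\delta^{-2}\le\Lambda^{-4}L^{3/2},\qquad\|\dot\zeta\|_*\lesssim\Lambda^{-4}L^{3/2}.$$

This completes part 3.

**Gradient and Hessian.** Expand $\beta_{im}$ in (8). Each term is then a product of weights and of factors attached to at most three positions. A factor attached to position $i$ is $O(1)$ in $\|\cdot\|_i$, and its derivative is $O(L^{3/2})$. The gradient is therefore $O(1)$ at every $z$. Passing to $\|\cdot\|_\emptyset$ costs at most $\delta^{-3}\le L^{3/4}$. There are only $2^T$ components, so these bounds survive averaging over blocks and taking the supremum over $\dot\theta$. This proves part 1. □

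By Lemma 3(5) and (11), every regular $\theta$ satisfies

$$\|\mathbb E_\pi[y\nabla f]\|\lesssim L\mu^{k/2},\qquad\|\mathbb E_\pi[y\nabla^2f]\|_{\rm op}\lesssim L^{5/2}\mu^{k/2}.\tag{13}$$

### C.3 Regularity at initialization

**Lemma 5 (Initialization).** *With probability at least $1-\frac12e^{-\Lambda}$,*

$$R(\theta^0)\le1,\qquad D(\theta^0)\le1,\qquad\max_z|f(\theta^0;z)|\le\Lambda n^{-1/2}.\tag{14}$$

*Proof.* We work on (G1). We apply (G2), at $\Lambda$ standard deviations, to each anchored component or pair of components used below. We apply (G3) to the partial sums over blocks formed from each component of $o_i$, $\phi(u_i)$ and $B_\ell\Gamma_{\ell,r}$. In these sums, a term is replaced by zero if it exceeds the bound obtained below. This truncation is decided before the corresponding matrix is revealed, and the induction shows that it never occurs.

Since $\log L\le\log n\le\Lambda$, the total failure probability of these events and of the Gaussian bounds for $w$ below is at most $CLne^{-\Lambda^2/C}+CL^2e^{-n/C}\le\frac12e^{-\Lambda}$.

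Suppose $\|x_q-x_0\|_*\le\Lambda^{-3}$ and $\|\Gamma_{q,r}\|_*\le2T$ for all $r\le q\le\ell$. Applying (G2) to $W_K$ gives

$$\|s_{ij}\|_i\lesssim\Lambda n^{-1/2}\|x_i\|_i\|x_j\|_i\lesssim\Lambda n^{-1/2}\delta^{-1}=o(1).$$

The first half of Lemma 4 now applies. Applying (G2) to $W_1$ gives

$$\|\tilde u_i\|_{i,\infty}\le\Lambda\|h_i-x_{0,i}\|_i\lesssim\Lambda^{-2},$$

so the second half applies too. Thus, in blocks $q\le\ell$, the quantities $o$, $\phi(u)$ and $B_q\Gamma_{q,r}$ are respectively $O(\delta^{-1})$, $O(1)$ and $O(\delta^{-2})$ in $\|\cdot\|_*$. By (G3) and (11),

$$\|x_{\ell+1}-x_0\|_*+\|\Gamma_{\ell+1,r}-I\|_*\lesssim L^{-1/2}\delta^{-2}\le\Lambda^{-4}.$$

Since $\|I\|_*=T$, the induction closes for large $L$. This proves $R(\theta^0)\le1$ and the required bound on $\tilde u$.

Equation (12) now gives $\|\Pi_{\ell,r}\|_*\lesssim1$. Hence each $(\zeta_i)_S(z)$ equals $Kw$, where $K$ is independent of $w$ and $\|K\|_{\rm op}\lesssim\delta^{|S\setminus\{i\}|}$. The Gaussian tail bound gives $\|\zeta_i\|_{i,\infty}\lesssim\Lambda=o(L)$, so $D(\theta^0)\le1$. Finally, $f(\theta^0;z)$ is conditionally Gaussian with variance $O(1/n)$. □

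### C.4 Training while the neurons remain controlled

Extend $\theta^t$ to real $t\ge0$ by linear interpolation. The next lemma is deterministic.

**Lemma 6 (Slow and stable motion).** *Let $t\le\tau$. Suppose that $R(\theta^0)\le2$, that $\max_z|f(\theta^0;z)|\le2\Lambda n^{-1/2}$, and that $D(\theta^s)\le3$ for all $s\le t$. Then, for all $s\le t$:*

1. *$\theta^s$ is regular, and the path has speed $O(L\omega)$.*
2. *$|\gamma f(\theta^s;z)|\lesssim L^{-3/16}$ on the support of $\pi$.*
3. *The map $\theta^0\mapsto\theta^s$ is locally $2$-Lipschitz.*

*Proof.* Let $F_s$ be the maximum of $|\gamma f(\theta^{s'};z)|$ over $s'\le s$ and $z\in\operatorname{supp}\pi$. Put

$$\Phi=\gamma\Lambda n^{-1/2}+\tau L\mu^{k/2}.$$

Then $F_0\le2\Phi$ and $\Phi\lesssim L^{-3/16}$. In case (B) we have $\mu^{k/2}\le\omega^2$, so also $\Phi\lesssim\gamma\Lambda\omega$.

Consider the maximal initial subinterval of $[0,t]$ on which $R(\theta^s)\le3$ and $F_s\le\Lambda\Phi$. On it the parameters are regular and the predictions are $o(1)$. Let $\chi=0$ in case (A) and $\chi=1$ in case (B). Then $|\psi'(\gamma yf)-\psi'(0)|\lesssim\chi F_s$. Proposition 2 and (13) give

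$$\gamma^{-2}\|\nabla\mathcal L\|\lesssim\gamma^{-1}\big(L\mu^{k/2}+\chi F_s\big)\lesssim L\omega.\tag{15}$$

Similarly, $\gamma^{-2}\nabla^2\mathcal L=H_1+H_2$. Here $H_1=\mathbb E_\pi[\psi''\,\nabla f\,\nabla f^*]$ is positive semidefinite with norm $O(1)$. The remainder $H_2=\gamma^{-1}\mathbb E_\pi[\psi'\,y\nabla^2f]$ satisfies

$$\|H_2\|_{\rm op}\lesssim\gamma^{-1}\big(L^{5/2}\mu^{k/2}+\chi L^{9/4}F_s\big)\lesssim L^{5/2}\omega=o(1).\tag{16}$$

We take $\eta_*$ small enough that $\eta(\|H_1\|_{\rm op}+\|H_2\|_{\rm op})\le1$. The loss is then nonincreasing along the interpolated path.

**Closing the bounds.** By (15), the path has length $O(\tau L\omega)=O(L^{-2})$. Proposition 2(2) gives $R(\theta^s)\le2+o(1)$.

In case (A), the first bound in (15) and $\|\nabla f\|\lesssim1$ give $F_s\le F_0+C\tau L\mu^{k/2}\lesssim\Phi$.

In case (B), $\psi(m)-\psi(0)-\psi'(0)m\asymp m^2$ near zero. Since the loss has not increased, (13) and (15) give

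$$\begin{aligned}
F_s^2&\lesssim F_0^2+\max_{s'\le s}\gamma\big|\mathbb E_\pi[y(f(\theta^{s'})-f(\theta^0))]\big|\\
&\lesssim F_0^2+\tau L\mu^{k/2}\big(L\mu^{k/2}+F_s\big)\lesssim\Phi^2+\Phi F_s .
\end{aligned}$$

Again $F_s\lesssim\Phi$. Both defining inequalities of the subinterval are thus strict for large $L$, so it is all of $[0,t]$. This proves parts 1 and 2.

**Sensitivity.** A full or fractional step has Jacobian $I-\alpha\eta(H_1+H_2)$ with $\alpha\in[0,1]$. Since $0\preceq\eta H_1\preceq I$, its norm is at most $1+CL^{5/2}\omega$. The product over at most $2\tau$ steps has norm at most $\exp(CL^{-1/2})<2$. □

### C.5 Control of individual neurons and proof of Theorem 2

By Lemmas 5 and 6, it suffices to bound by $\frac12e^{-\Lambda}$ the probability that (14) holds and $D(\theta^s)$ reaches $2$ by time $\tau$.

Proposition 2(3) shows that, along a regular path, the Euclidean change of each $Z\in\mathcal Z$ satisfies

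$$|\Delta Z|_\infty\le\|\Delta Z\|_2\lesssim\Lambda^{-3}\sqrt{nL}\times\text{length}.\tag{17}$$

If $n\le L^2$, the length $O(L^{-2})$ of the training path makes this $o(1)$. Then $D$ cannot reach $2$, and we are done. Assume from now on that $n\ge L^2$.

Condition on the initial embeddings and readout. Write the initial hidden weights as $G/\sqrt n$, with $G$ a standard Gaussian vector. A unit Euclidean change in $G$ has training norm $(nL)^{-1/2}$. For $t\le\tau$, let $\Omega_t$ be the set of $G$ for which (14) holds and $D(\theta^s)\le2$ for all $s\le t$.

**Lemma 7 (Sensitivity of a neuron).** *If $G\in\Omega_t$ and $\|G'-G\|_2\le\Lambda$, then $|Z(\theta^t(G'))-Z(\theta^t(G))|_\infty\lesssim\Lambda^{-2}$ for every $Z\in\mathcal Z$.*

*Proof.* Move along the segment from $G$ to $G'$ for as long as the hypotheses of Lemma 6 hold. On this portion, $\theta^0$ follows a regular path of length at most $\Lambda(nL)^{-1/2}$. By Lemma 6, each $\theta^s$ with $s\le t$ follows a regular path of at most twice that length. Consequently:

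- $R(\theta^0)$ changes by $O(L^{5/4}\Lambda(nL)^{-1/2})=o(1)$, since $n\ge L^2$.
- $f(\theta^0;z)$ changes by $O(\Lambda(nL)^{-1/2})=o(\Lambda n^{-1/2})$.
- Each $Z(\theta^s)$ changes by $O(\Lambda^{-2})$ in $|\cdot|_\infty$, by (17).

All three hypotheses of Lemma 6 therefore hold with strict inequality. The trajectory depends continuously on $G$, uniformly on $[0,t]$, so this portion is the whole segment. □

Fix $t\le\tau$ and $Z\in\mathcal Z$. For each coordinate $j\le n$, define

$$A_j=\Omega_t\cap\{|Z_j(\theta^t)|\le\tfrac12\},\qquad A_j'=\Omega_t\cap\{|Z_j(\theta^t)|\ge1\}.$$

By Lemma 7, these sets are at distance at least $\Lambda$. Thus (G4) gives

$$\mathbb P(A_j)\,\mathbb P(A_j')\le e^{-\Lambda^2/4}.$$

Now permute the hidden units of the block to which $Z$ belongs, that is, the rows of $W_1$ together with the columns of $W_2$. This preserves the Gaussian law, the function $f$ and the training norm, so it commutes with training. It also preserves $R$ and $D$, and it permutes the coordinates of $Z$. Hence $\mathbb P(A_j)$ and $\mathbb P(A_j')$ do not depend on $j$.

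On $\Omega_t$, Lemma 6 and Proposition 2(3) give $|Z(\theta^t)|\le1/4$. At least three quarters of the coordinates then have absolute value at most $1/2$. Summing over $j$ shows that $\mathbb P(A_j)\ge\mathbb P(A_j')$. Therefore

$$\mathbb P(A_j')\le e^{-\Lambda^2/8}.$$

Finally, suppose that (14) holds and that $D$ first reaches $2$ at a time $s\le\tau$. Put $t=\lfloor ns\rfloor/n$, so that $\Omega_t$ holds. By (17) and Lemma 6(1), $D$ changes by $O(\sqrt{nL}\,L\omega/n)=o(1)$ between $t$ and $s$. Some event $A_j'$ therefore occurs at the grid time $t$.

Since $\tau\le L^T$, a union bound over grid times, members of $\mathcal Z$ and coordinates bounds the probability by

$$Cn^2L^{T+1}e^{-\Lambda^2/8}\le\tfrac12e^{-\Lambda}.$$

Outside this event and the failure event of Lemma 5, Lemma 6(2) bounds all predictions on the support by $L^{-1/8}$ up to time $\tau$. The loss then stays above $\psi(0)-CL^{-1/8}>\varepsilon$. This proves Theorem 2. □

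## D Extension to Momentum and Adam

**Corollary 2 (Other update rules).** *In case (A), replace (3) by $\theta^{t+1}=\theta^t-\eta\,\mathcal U_t(\mathsf g^0,\dots,\mathsf g^t)$, where $\mathsf g^s=\gamma^{-2}\nabla\mathcal L(\theta^s)$. Suppose that each $\mathcal U_t$ vanishes at zero, commutes with permutations of hidden units, and is $H$-Lipschitz for the norm $\max_s\|\mathsf g^s\|$. Then Theorem 2 holds, with $L_0$ depending also on $H$.*

*Proof.* The update rule enters only through Lemma 6 and the symmetry argument. In case (A), Lemma 6 does not use descent, and $H_1=0$. The speed bounds in (15) gain a factor $H$. By (16), the largest local Lipschitz constant among the iterates grows by a factor of at most $1+CHL^{5/2}\omega$ per step. The rest of the proof is unchanged. □

Momentum with a fixed decay rate satisfies these conditions. So does bias-corrected Adam with fixed $\epsilon>0$ and $\beta_1^2<\beta_2<1$, in CompleteP scaling. In that scaling Adam acts on the entries of $\mathsf g$ for vectors. For matrices it acts on the entries of $n\mathsf g$, and its output is divided by $n$.

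To check the Lipschitz condition, note that Cauchy–Schwarz gives $|\hat m|\le C_\beta\sqrt{\hat v}$ for the two moment estimates. Comparing two gradient histories, we get

$$\Big|\Delta\frac{\hat m}{\sqrt{\hat v}+\epsilon}\Big|\le\frac{|\Delta\hat m|+C_\beta|\Delta\sqrt{\hat v}|}{\epsilon}.$$

Both $|\Delta\hat m|^2$ and $|\Delta\sqrt{\hat v}|^2$ are bounded by convex combinations of the squared differences between past gradient entries. Summing over entries gives $H\le(1+C_\beta)/\epsilon$.
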